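# When Can Spatial Predictions Be Validated? Geometric Criteria for Extrapolation and Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial predictions are often needed far from the sites where they can be checked. Guarantees based on dense validation data and a smooth loss do not cover this case. We determine exactly when the risk at given test sites can be estimated from given validation sites if the loss is a stationary, isotropic random field with completely unknown covariance. The answer depends on one number, the *gap mass* $g$: the largest test mass in an annulus whose enlargement contains no validation site. For every design in the plane, the minimax root mean squared error lies between constant multiples of $g$ and $g^{1/6}$, and both exponents are attained. An explicit estimator with no tuning parameter achieves the upper bound, even after an unknown quasiconformal deformation of space. No nearest neighbor estimator achieves it. A truncated gap mass gives the corresponding criterion when the correlation range is bounded. Finally, for local linear smoothers of Gaussian fields, we give a necessary and sufficient condition for the map error to be estimable from the training data alone.

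## 1 INTRODUCTION

A map of air temperature or forest biomass is usually checked against measurements taken near roads, coasts, or research stations. Its users care about its error elsewhere. Whether the measurements are informative about that error is the subject of a long debate in ecology and the geosciences (Roberts et al., 2017; Wadoux et al., 2021; Meyer and Pebesma, 2022).

Burt, Shen, and Broderick (2025) made the question precise by treating both validation and test sites as fixed. Assuming a Lipschitz average loss and independent noise, they showed that a nearest neighbor estimator is consistent as the validation sites fill the domain. They left open how to validate when the sites do not fill it. They also left open cross-validation, in which the same data train and assess the predictive method.

To learn about an unsampled region, one must assume that it resembles the sampled one. Spatial statistics usually expresses this through stationarity and isotropy, and Burt et al. suggest stationarity for the related problem of forecasting. If the covariance of the loss were known, kriging would give an estimator and its error. In practice it is unknown, and the design may reveal little about it at the distances that matter. So we ask: *for which designs can test risk be estimated accurately, whatever the covariance?*

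We first describe the model (Section 2) and introduce the gap mass $g$ (Section 3). We show that nearest neighbor estimators can fail although $g\to0$ (Section 4). We then construct a new estimator and prove our main result (Section 5). In the plane it reads

$$
c\,g\;\le\;\text{minimax root mean squared error}\;\le\;C\,g^{1/6}.
$$

Hence uniformly consistent validation is possible if and only if $g\to0$. The result holds for every finite design. It requires no Gaussianity, mixing, or bound on smoothness, and the lower bound applies to all estimators. The exponent $1/6$ comes from the Stein–Tomas restriction theorem and is sharp. We use the same tools to characterize when cross-validation of local linear smoothers is possible (Section 6). Appendix A discusses related work, and Appendix B contains the proofs.

## 2 TEST RISK FOR A RANDOM LOSS FIELD

We work in $\mathbb R^d$ with $d\ge2$. A *design* consists of a nonempty set $V=\{S_1,\dots,S_N\}$ of distinct validation sites and a probability measure $Q$ on a finite set $T$ of test sites, disjoint from $V$. We write $D(t)$ for the distance from $t$ to $V$, and $B(x,r)$ for a closed ball.

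A predictive method is fixed in advance. Its average loss at location $s$ is $\bar\ell(s)$, which we model as a random field. The *test risk* is the realized value
$$R=\int\bar\ell\,dQ .$$

**Assumption 1 (Bounded Losses).** The field $\bar\ell$ and the observed losses $L_1,\dots,L_N$ take values in $[0,1]$. Given $\bar\ell$, the $L_n$ are uncorrelated with means $\bar\ell(S_n)$.

The case $L_n=\bar\ell(S_n)$ is allowed. Then $\bar\ell$ is the realized loss, including any spatially correlated noise.

**Assumption 2 (Isotropy up to Distortion $H$).** We have $\bar\ell=Z\circ\Phi$. The field $Z$ on $\mathbb R^d$ has constant mean and a continuous covariance that depends only on distance. The map $\Phi:\mathbb R^d\to\mathbb R^d$ is nonrandom and injective, and for some $H\ge2$,
$$|x-y|\le2|x-z|\quad\Longrightarrow\quad|\Phi(x)-\Phi(y)|\le H\,|\Phi(x)-\Phi(z)| .$$

The identity map has $H=2$. So Assumption 2 covers a fixed function of the covariates used to predict the response, when covariates and response are jointly stationary and isotropic and the loss is mean-square continuous. Other maps give nonstationary deformation models (Sampson and Guttorp, 1992). Every quasiconformal homeomorphism of $\mathbb R^d$ qualifies (Heinonen, 2001, Chapter 11), so the local correlation length may vary by arbitrarily large factors.

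**Assumption 3 (Range at Most $\Lambda$).** For a known $\Lambda\in(0,\infty]$, we have $\operatorname{Cov}(\bar\ell(s),\bar\ell(t))=0$ whenever $|s-t|>\Lambda$.

Our main case is $\Lambda=\infty$, in which Assumption 3 imposes nothing.

**Definition 1 (Minimax Error).** For a given design, let
$$\mathcal E(H,\Lambda)=\inf_{\hat R}\,\sup\,\big(\mathbb E(\hat R-R)^2\big)^{1/2}.$$
The infimum is over all functions of the design and $L_1,\dots,L_N$. The supremum is over all laws satisfying Assumptions 1–3. A sequence of designs *permits uniformly consistent validation* if $\mathcal E(H,\Lambda)\to0$.

Uniformity matters because an error bar that depends on the unknown covariance cannot be reported.

## 3 WE MEASURE COVERAGE BY EMPTY ANNULI

The model has no preferred length scale, so the fill distance cannot be the right measure of coverage. For $0\le a\le b$ with $0<b<\infty$, write $A(x,a,b)=\{s:a\le|s-x|\le b\}$.

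**Definition 2 (Gap Mass).** The annulus $A(x,a,b)$ is a *gap* if $A(x,a/2,2b)$ contains no validation site. The *gap mass* is
$$g_\infty=\sup\{Q(A):A\text{ is a gap}\}.$$
For $\Lambda<\infty$, let $q_\Lambda=Q\{D>\Lambda\}$. Let $V_\Lambda$ be a largest subset of $V$ whose pairwise distances exceed $\Lambda$. Set
$$g_\Lambda=\max\Big\{\sup\{Q(A):A=A(x,a,b)\text{ is a gap},\ b\le\Lambda\},\ \ q_\Lambda/|V_\Lambda|\Big\}.$$

Balls are included as the case $a=0$.

**Dense validation sites.** Let $\zeta=\max_TD$ be the fill distance. A test site $t$ in a gap centered at $x$ has $D(t)\ge|t-x|/2$. Therefore
$$g_\infty\le\sup_xQ(B(x,2\zeta)).\tag{1}$$
For a test grid on the unit cube with spacing at most $\zeta$, this is $O(\zeta^d)$.

**An unsampled block.** Let $V$ be an $n\times n$ square of the integer lattice, and let $Q$ be uniform on its translate by $(2n,0)$. Then $g_\infty$ is bounded away from zero, whereas $g_\Lambda=O(\Lambda^2/n^2)$ for $1\le\Lambda\le n$.

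**A few test sites.** Every test site lies in a small gap, so $g_\Lambda\ge\max_tQ\{t\}$.

## 4 NEAREST NEIGHBOR ESTIMATORS ARE NOT ENOUGH

A $k$-nearest neighbor estimator averages the losses at the $k$ validation sites closest to each test site, and then averages over $Q$. The holdout is the case $k=N$. Loog (2012) uses $k=1$, and Burt et al. (2025) choose $k$ from the design.

**Proposition 1 (Every Choice of $k$ Can Fail).** Let $u$ be a unit vector. Let $V=\{-2^ju:1\le j\le2n\}$, and let $Q$ be uniform on $\{2^ju:n<j\le2n\}$. Then $g_\infty\le4/n$. Yet there is an isotropic loss field for which every $k$-nearest neighbor estimator has mean squared error at least $c>0$, where $c$ depends only on $d$. This remains true if $k$ depends on the design and on the test site.

The proof is in Appendix B.4. This design calls for extrapolation: a hyperplane separates the test sites from the validation sites, and the fill distance is comparable to the diameter of the design. Nevertheless, the next section shows that it permits uniformly consistent validation.

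## 5 THE GAP MASS DECIDES CONSISTENCY

### 5.1 An Estimator and Its Error

An estimator with probability weights sends each test site $t$ to a random validation site $s$. At correlation length $r$, trips much shorter than $r$ do little harm. The errors from longer trips average out unless many of them start or end in the same place. This suggests the following quantity.

**Definition 3 (Congestion).** Let $\pi$ be a nonnegative measure of mass at most one on finitely many pairs $(t,s)$ with $t\ne s$. Its *congestion* is
$$\Gamma(\pi)=\sup_{x,\;r>0}\pi\{(t,s):|t-s|>r,\ \text{and }t\text{ or }s\text{ lies in }B(x,r)\}.$$

We keep congestion low at all scales simultaneously by following the nearest neighbor step with a random walk.

**Definition 4 (Scattered Neighbor Estimator).** Send each test site $t$ to a random validation site $X(t)$ as follows, breaking ties by index.

1. If $D(t)>\Lambda$, let $X(t)$ be uniform on $V_\Lambda$ and stop.
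2. Otherwise define the integer $j(t)$ by $2^{j(t)}\le D(t)<2^{j(t)+1}$. Let $X_{j(t)}$ be the validation site nearest to $t$.
3. For $j=j(t),j(t)-1,\dots$, toss a fair coin. On heads, *stay*: $X_{j-1}=X_j$. On tails, *move*: $X_{j-1}$ is the point of $V\cap B(X_j,2^j)$ farthest from $X_j$.
4. The walk is constant once $2^j$ is below the smallest spacing in $V$. Let $X(t)$ be its final position.

Set $w_n=\int\Pr(X(t)=S_n)\,dQ(t)$ and $\hat R_{\rm sc}=\sum_nw_nL_n$.

The weights are deterministic. They can be computed exactly by passing mass down the dyadic scales, and they do not depend on $H$, $\Phi$, or the covariance.

Call a covariance a *Gaussian mixture* if it has the form $\int e^{-\lambda^2|x|^2}d\sigma(\lambda)$ for a finite positive measure $\sigma$. The Matérn, powered exponential, and rational quadratic families are examples. Put
$$\theta=\min\Big\{\frac{d-1}{2d+2},\ \frac1d\Big\},$$
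so that $\theta=1/6$ for $d=2$ and $\theta=1/4$ for $d=3$.

**Theorem 1 (Upper Bound).** Under Assumptions 1–3, for every design,
$$\big(\mathbb E(\hat R_{\rm sc}-R)^2\big)^{1/2}\le C\,g_\Lambda^{\theta},$$
where $C$ depends only on $d$ and $H$. If the covariance of $Z$ is a Gaussian mixture, the bound holds with $1/d$ in place of $\theta$.

We prove Theorem 1 in Appendices B.1 and B.2. The walk has congestion $O(g_\Lambda)$, and the deformation increases congestion by at most a constant factor. Fourier restriction then converts low congestion into small error.

**Departures from the assumptions.** The proof gives two extensions.

- If $\Lambda=\infty$ and an $L$-Lipschitz trend is added to the loss field, the bound grows by at most $3L\int D\,dQ$. The estimator does not need to know $L$.
- If covariances beyond distance $\Lambda$ are at most $\kappa\ge0$, rather than zero, the bound grows by at most $2\sqrt\kappa$. Suppose that $g_\Lambda\to0$ for each fixed $\Lambda$, as for the unsampled block. Letting $\Lambda\to\infty$ slowly enough then gives consistency for every field in Assumptions 1–2 whose covariance vanishes at infinity.

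### 5.2 No Estimator Can Overcome a Large Gap

**Theorem 2 (Lower Bound).** For every design, $H\ge2$, and $\Lambda\in(0,\infty]$, we have $\mathcal E(H,\Lambda)\ge c\,g_\Lambda$, where $c>0$ depends only on $d$.

We prove Theorem 2 in Appendix B.3. The two theorems give our characterization.

**Corollary 1.** Fix $H\ge2$. A sequence of designs permits uniformly consistent validation if and only if $g_\Lambda\to0$. Whenever any estimator is uniformly consistent, so is $\hat R_{\rm sc}$.

Thus a dense design validates a map without a Lipschitz constant, and the design of Proposition 1 validates an extrapolation without a range bound. For the unsampled block, every method fails without a range bound, and a bound $\Lambda=o(n)$ suffices. At a single test site, an additional assumption such as smoothness is unavoidable.

The two bounds cannot be brought closer in terms of the gap mass (Appendix B.4).

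**Proposition 2 (The Exponents Are Sharp).** Each of the following holds along some sequence of designs with $g_\infty\to0$.

(a) For $d\in\{2,3\}$, we have $\mathcal E(2,\infty)\ge c\,g_\infty^\theta$.

(b) For $d=2$, the minimax error over Gaussian mixture covariances is at least $c\,g_\infty^{1/2}$.

(c) For any $d\ge2$ and $H\ge2$, we have $\mathcal E(H,\infty)\le2g_\infty$.

## 6 CROSS-VALIDATION NEEDS REPLICATED DISTANCES

Now suppose that the data at $V$ also train the predictive method. The loss then depends on the distance to the training sites and is not stationary. We therefore place the assumption on the response.

Let $Y$ be a Gaussian field with unknown constant mean and unknown continuous isotropic covariance, with variance at most one. We observe $Y$ on $V$ and predict with a linear smoother
$$h(t)=\sum_n\alpha_n(t)Y(S_n),\qquad\alpha_n(t)\ge0,\qquad\sum_n\alpha_n(t)=1,$$
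whose weights depend only on the sites. Nearest neighbor, inverse distance, and kernel smoothers have this form. The target is the realized *map error* $\int(Y-h)^2dQ$.

Let $\pi_h$ give mass $Q\{t\}\alpha_n(t)$ to the pair $(t,S_n)$. We call a sequence of smoothers *local* if $\Gamma(\pi_h)\to0$. If $h(t)$ uses only sites within distance $\rho$ of $t$, then $\Gamma(\pi_h)\le\sup_xQ(B(x,2\rho))$. So prediction distances may greatly exceed the spacing within clusters of training sites.

For $0<a\le b$, define two quantities.

- $m(a,b)=\pi_h\{a\le|t-s|\le b\}$ is the weight that the smoother puts on distances in $[a,b]$.
- $\nu(a,b)$ is the least number of balls of radius $a$ whose union contains an endpoint of every pair of training sites at a distance in $[a,b]$. It measures how often the design replicates those distances.

**Theorem 3 (Criterion for Cross-Validation).** Consider a sequence of designs and local smoothers. There are estimators of the map error whose mean squared error tends to zero uniformly over the fields above if and only if, for every $\eta>1$,
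$$\sup_{0<a\le b}\ \frac{m(a,b)}{1+\nu(a/\eta,\ \eta b)}\ \longrightarrow\ 0.\tag{2}$$

The proof, in Appendix B.5, constructs an estimator that matches each band of prediction distances with well-separated training pairs. This supports the distance-matching idea of Milà et al. (2022), with two qualifications. All distances used by the smoother matter, rather than only the distance to the nearest site. Each band with non-negligible weight must also be replicated.

For example, train on $\{0,\dots,n\}^2$ and predict at the cell centers by the nearest neighbor. Every prediction distance is $1/\sqrt2$, and no training pair is closer than $1$. So no form of cross-validation, and no other method, is uniformly consistent. Now add the $n$ training sites $(i+\frac12,-\frac12)$, $0\le i<n$. The predictions do not change, but (2) holds.

## 7 DISCUSSION

Under isotropy, the possibility of validation can be read from the sites before any response is collected. The criterion is the gap mass for a fixed predictive method and the replication of distances for a local linear smoother.

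**Forecasting.** Stationarity alone does not suffice for Theorem 1. Take $V\subset\mathbb Z^d$ and $T=V+e_1/2$, and let $U$ be uniform on $[0,2\pi]$. The stationary fields $\frac12(1+\cos U)$ and $\frac12(1+\cos(2\pi s_1+U))$ agree on $V$, but their risks differ by $\cos U$. Rotations limit this aliasing in space. They are unavailable in time, so our results do not cover forecasts.

**Other trained methods.** Theorem 3 is limited to Gaussian responses and to weights that do not depend on them. We do not know a corresponding criterion for methods such as random forests.

**Constants.** Theorem 1 and Chebyshev's inequality give confidence intervals that depend on the model only through $H$ and $\Lambda$. We have not optimized the constants or tested the estimator on data. We also do not know the sharp exponent for $d\ge4$.

# Appendix

## A EXTENDED RELATED WORK

**Spatial validation.** Our definition of test risk follows Burt et al. (2025). Their Lipschitz model and ours are not nested: theirs handles a single test site, while ours handles rough fields and extrapolation. Young (2026a,b) obtains minimax results for correlated images and for a model of independent constant blocks, in terms of a given correlation range. Brenning and Suesse (2026) and Linnenbrink et al. (2026) advocate adapting validation to the prediction domain. Müller and Watson (2022) construct intervals for a population mean that are robust to spatial correlation, given a bound on its persistence. We know of no earlier necessary and sufficient condition on arbitrary fixed designs with unrestricted isotropic covariance.

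**Spatial averages and designs.** That averaging over rotations reduces lattice aliasing is classical (Kendall, 1948; Matérn, 1960). M. L. Stein (1999) treats the prediction of integrals under specified spectral behavior. Krieg and Sonnleitner (2024) characterize worst-case integration error for arbitrary points in a fixed Sobolev space, using the distance function $D$. Adding close pairs to a lattice to help estimate the covariance is established practice (Diggle and Lophaven, 2006).

**Sources of the techniques.** Empty annuli define uniformly perfect sets (Pommerenke, 1979), and Vol'berg and Konyagin (1987) construct measures by redistributing mass scale by scale. Anderes and Stein (2008) use quasiconformal maps for deformed fields. Proposition 2(a) adapts Knapp's example from restriction theory. Lemma 5 is a Chapman–Robbins (1951) argument. Theorem 3 uses the decomposition of Krogh and Vedelsby (1995), the classical empirical variogram, and the Hilbert–Schmidt comparison of Gaussian measures (M. L. Stein, 1999, Chapter 4).

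## B PROOFS

Constants $c,C>0$ may change between occurrences. They depend only on $d$ unless we say otherwise. The *length* of a pair $(t,s)$ is $|t-s|$. The pair *touches* a set if an endpoint lies in it.

Let $J(|x|)$ be the average of $e^{i\omega\cdot x}$ over unit vectors $\omega$. Since $d\ge2$, we have $J(u)\to0$ as $u\to\infty$. By Bochner's theorem, a continuous isotropic covariance with variance at most one has the form
$$\int_{[0,\infty)}J(\lambda|x|)\,d\sigma(\lambda)\tag{3}$$
for a positive measure $\sigma$ of mass at most one.

We use the Stein–Tomas theorem (Tomas, 1975; E. M. Stein, 1993, Chapter IX). For $d\ge2$ and Schwartz functions $f$,
$$\|\hat f\|_{L^2(\mathbb S^{d-1})}\le C\|f\|_{L^p(\mathbb R^d)},\qquad1\le p\le\frac{2d+2}{d+3}.\tag{4}$$

### B.1 Low Congestion Gives Small Error

**Lemma 1.** If $Z$ has constant mean and covariance (3), then
$$\mathbb E\Big(\int(Z(t)-Z(s))\,d\pi\Big)^2\le C\,\Gamma(\pi)^{2\theta}.$$
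If the covariance is a Gaussian mixture, $\theta$ may be replaced by $1/d$.

*Proof.* Put $\gamma=\Gamma(\pi)$ and $\mu=\int(\delta_t-\delta_s)\,d\pi$. We first bound $\mu*\psi$ for a fixed Schwartz function $\psi$, with constants depending on $\psi$. Let $W(x)=(1+|x|)^{-d-1}$ and
$$M(x)=\int\big(W(x-t)+W(x-s)\big)\,d\pi .$$
Then $M\le2$ and $\int M\le C$.

Let $\pi_0$ be the part of $\pi$ with lengths above $1$. For $j\ge1$, let $\pi_j$ be the part with lengths in $(2^{-j},2^{1-j}]$. For a pair in $\pi_j$,
$$|\psi(x-t)-\psi(x-s)|\le C2^{-j}\big(W(x-t)+W(x-s)\big).$$
This follows from the decay of $\psi$ when $j=0$, and from the mean value theorem when $j\ge1$.

A unit ball is covered by $C2^{jd}$ balls of radius $2^{-j}$. So each marginal of $\pi_j$ gives it mass at most $C2^{jd}\gamma$. Summing over unit cubes, the integral of $W(x-t)+W(x-s)$ against $\pi_j$ is at most $C2^{jd}\gamma$. It is also at most $M(x)$. Hence
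$$|\mu*\psi|\le C\sum_{j\ge0}2^{-j}\min\{M,2^{jd}\gamma\}\le C\min\{M,\ M^{1-1/d}\gamma^{1/d}\}.\tag{5}$$
The last step is immediate where $M\le\gamma$. Elsewhere, split the sum at $2^j=(M/\gamma)^{1/d}$ and use $d\ge2$.

Since $\mu$ has total mass zero, the second moment in the lemma equals
$$\int_{(0,\infty)}\ \operatorname*{avg}_{|\omega|=1}|\hat\mu(\lambda\omega)|^2\,d\sigma(\lambda).$$
Congestion is unchanged by dilations, so it suffices to bound the integrand at $\lambda=1$. Choose $\psi$ with $\hat\psi=1$ on the unit sphere. Since $\theta\le1/d$, (5) gives $|\mu*\psi|\le CM^{1-\theta}\gamma^\theta$. With $p=1/(1-\theta)$, we obtain $\|\mu*\psi\|_p\le C\gamma^\theta$. This $p$ is admissible in (4) because $\theta\le(d-1)/(2d+2)$. Applying (4) to $\mu*\psi$ proves the first claim.

For a Gaussian mixture, dilation reduces the claim to the covariance $e^{-|x|^2}$, which equals $\psi*\psi$ for a Gaussian function $\psi$. The second moment is then
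$$\|\mu*\psi\|_2^2\le C\gamma^{2/d}\int M^{2-2/d}\le C\gamma^{2/d}.\qquad\square$$

**Lemma 2.** Let $\Phi$ be as in Assumption 2, and let $\pi^\Phi$ be the image of $\pi$ under $(t,s)\mapsto(\Phi(t),\Phi(s))$. Then $\Gamma(\pi^\Phi)\le CH^d\,\Gamma(\pi)$.

*Proof.* Cover a ball of radius $r$ by $CH^d$ sets of diameter at most $r/(H+1)$. Fix one such set, and let $F$ consist of the endpoints of $\pi$ that $\Phi$ maps into it. We show that the pairs touching $F$ whose images are longer than $r$ have mass at most $\Gamma(\pi)$.

If $|F|\le1$, this follows by taking a small radius in Definition 3. Otherwise choose $x,z\in F$ with $|x-z|=\delta:=\operatorname{diam}F$. If $t\in F$ and $|t-s|\le\delta$, then $|x-s|\le2|x-z|$, so
$$|\Phi(t)-\Phi(s)|\le|\Phi(t)-\Phi(x)|+H|\Phi(x)-\Phi(z)|\le r.$$
The same holds with $t$ and $s$ interchanged. So every pair in question is longer than $\delta$ and touches $B(x,\delta)$. $\square$

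### B.2 The Walk Has Low Congestion

Write $g=g_\Lambda$. For finite $r\in(0,\Lambda]$, any $\tau\ge1$, and any $x$,
$$Q\{t\in B(x,\tau r):D(t)\ge r\}\le C\tau^dg.\tag{6}$$
Indeed, the set is covered by $C\tau^d$ balls of radius $r/3$ centered at its own points, and each of these balls is a gap.

**Lemma 3.** Let $\pi$ be the joint law of $t\sim Q$ and $X(t)$, restricted to $\{D(t)\le\Lambda\}$. Then $\Gamma(\pi)\le Cg$.

*Proof.* Step $j$ of the walk has length at most $2^j$. Therefore
$$|X(t)-X_j|\le2^{j+1},\qquad|t-X(t)|\le3D(t).\tag{7}$$
Fix a ball of radius $r$. A pair longer than $r$ has $r/3<D(t)\le\Lambda$. By (6), such pairs with $t$ in the ball have mass at most $Cg$.

It remains to bound the mass of pairs longer than $r$ with $X(t)$ in the ball. We may assume that the ball contains a validation site $x$. These pairs then satisfy $|X(t)-x|\le2r$.

Let $j_0$ be the least integer with $2^{j_0}\ge64r$. The pairs with $j(t)<j_0$ have $r/3<D(t)<128r$ and $|t-x|\le386r$, so by (6) they have mass at most $Cg$. For the other pairs, (7) shows that $t$ belongs to one of the sets
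$$T_j=\{t\in T:\ j(t)=j,\ D(t)\le\Lambda,\ |t-x|\le4D(t)\},\qquad j\ge j_0.$$
Since $x\in V$, we have $T_j\subset A(x,2^j,2^{j+3})$. By (6), $Q(T_j)\le Cg$.

Call an integer $j$ *occupied* if some $y\in V$ satisfies $2^{j-2}<|y-x|\le2^{j-1}$. Let $k(j)$ be the number of occupied integers in $[j_0,j]$.

*Step 1: each occupied scale gives a chance to escape.* Let $j\in[j_0,j(t)]$ be occupied, with witness $y$. We claim that, given the walk up to $X_j$,
$$|X_{j-6}-x|>2^{j-4}\tag{8}$$
with probability at least $2^{-6}$.

If $|X_j-x|>2^{j-4}$, six stays achieve (8). Otherwise $3\cdot2^{j-4}<|y-X_j|\le2^j$. A move then has length above $3\cdot2^{j-4}$ and ends more than $2^{j-3}$ from $x$. So one move followed by five stays achieves (8).

By (7), the event (8) forces $|X(t)-x|>2^{j-5}\ge2r$. Among $k$ occupied integers, at least $k/6$ can be chosen six or more apart, and these use disjoint blocks of coin tosses. Hence, for $t\in T_j$,
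$$\Pr(|X(t)-x|\le2r)\le\beta^{k(j)},\qquad\beta=(1-2^{-6})^{1/6}<1.$$

*Step 2: little test mass lies between occupied scales.* Fix $k\ge0$. Let $u\le v$ be the smallest and largest $j\ge j_0$ with $k(j)=k$ and $T_j\ne\emptyset$, if any exist. No integer in $(u,v]$ is occupied. So no $y\in V$ has $2^{u-1}<|y-x|\le2^{v-1}$.

If $v\ge u+6$, it follows that $A(x,2^{u+1},2^{v-2})$ is a gap. Its outer radius is at most $\Lambda$ because $T_v\neq\emptyset$. It contains $T_j$ for $u+1\le j\le v-5$. Whether or not $v\ge u+6$, at most six indices in $[u,v]$ remain. Therefore
$$\sum_{j:\,k(j)=k}Q(T_j)\le Cg.$$

By the two steps, the remaining pairs have mass at most $Cg\sum_{k\ge0}\beta^k\le Cg$. $\square$

**Proof of Theorem 1.** Let $\pi$ be as in Lemma 3, and let $\tilde\ell$ be $\bar\ell$ minus its constant mean. Then
$$R-\hat R_{\rm sc}=\int(\bar\ell(t)-\bar\ell(s))\,d\pi+\int_{D>\Lambda}\tilde\ell\,dQ-\frac{q_\Lambda}{|V_\Lambda|}\sum_{s\in V_\Lambda}\tilde\ell(s)+\sum_nw_n(\bar\ell(S_n)-L_n).$$
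The two middle terms are absent if $\Lambda=\infty$. We bound the four second moments.

1. By Lemmas 1–3, the first is at most $C_Hg^{2\theta}$, or $C_Hg^{2/d}$ for a Gaussian mixture.
2. By Assumption 3 and (6), the second is at most $\sup_xQ\{t\in B(x,\Lambda):D(t)>\Lambda\}\le Cg$.
3. The summands in the third are uncorrelated, so it is at most $q_\Lambda^2/|V_\Lambda|\le g$.
4. By Assumption 1, the fourth is at most $\sum_nw_n^2\le\max_nw_n\le\Gamma(\pi)+g\le Cg$.

Since $g\le1$ and $2\theta\le2/d\le1$, the triangle inequality in $L^2$ proves the theorem.

For the extensions in Section 5.1, an $L$-Lipschitz trend changes the first term by at most $3L\int D\,dQ$, by (7). Covariances of at most $\kappa$ beyond distance $\Lambda$ add at most $\kappa$ to each of the two middle second moments. $\square$

### B.3 Proof of the Lower Bound

We use two standard facts about reproducing kernel Hilbert spaces (RKHSs). First, if $f$ lies in the RKHS of a field $G$, then
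$$\Big|\int f\,d\mu\Big|^2\le\|f\|^2\operatorname{Var}\Big(\int G\,d\mu\Big)\tag{9}$$
for every finitely supported signed measure $\mu$. Second, the RKHS of the average of two kernels contains the RKHS of each, with norms increased by a factor of at most $\sqrt2$.

**Lemma 4.** There is a continuous isotropic correlation function $K$ that vanishes for $|x|\ge1$ and satisfies $\hat K(\omega)\ge c(1+|\omega|)^{-d-1}$. The RKHS $\mathcal H_r$ of $K_r=K(\cdot/r)$ satisfies
$$\|f\|_{\mathcal H_r}\le C\|f(r\,\cdot)\|_{W^{d,2}(\mathbb R^d)},\qquad\|F\|_{\mathcal H_r\otimes\mathcal H_{r'}}\le C\|F(r\,\cdot,r'\,\cdot)\|_{W^{2d,2}(\mathbb R^{2d})}.$$

*Proof.* Let $v$ be real, smooth, radial, and supported in $B(0,1/2)$, with $\|v\|_2=1$. Take $K(x)=e^{-|x|}(v*v)(x)$. Then $\hat K$ is a positive multiple of the convolution of $(1+|\omega|^2)^{-(d+1)/2}$ with $\hat v^2$, which gives the lower bound on $\hat K$.

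The squared norm in $\mathcal H_1$ is a constant times $\int|\hat f|^2/\hat K$. The same formula holds for the tensor product, with $\hat K(\omega)\hat K(\omega')$ in the denominator. The norm bounds follow by rescaling. $\square$

Let $G_r$ be a centered Gaussian field with covariance $K_r$. Fields added together below are independent.

If $G$ is a centered Gaussian field with isotropic correlation $\varrho$, then $\mathbf 1\{G>0\}$ has covariance $\arcsin(\varrho)/(2\pi)$. This indicator is the 0–1 loss from predicting zero for the binary response $\mathbf 1\{G>0\}$.

**Lemma 5.** Let $G$ be a centered Gaussian field with unit variance. Set $\bar\ell=\mathbf 1\{G>0\}$ and $L_n=\bar\ell(S_n)$. Let $f$ take values in $[0,1]$, vanish on $V$, and have norm at most $B$ in the RKHS of $G$, where $B\ge1$. Then every estimator satisfies
$$\big(\mathbb E(\hat R-R)^2\big)^{1/2}\ge\frac1{4B}\int f\,dQ.$$

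*Proof.* Restrict $G$ to $V\cup T$. By (9) and the Riesz representation theorem, there is a linear combination $\xi$ of its values with $\operatorname{Var}\xi\le1$ and $\operatorname{Cov}(G(s),\xi)=f(s)/B$. The law of $G+f/B$ has density $U=\exp(\xi-\frac12\operatorname{Var}\xi)$ with respect to that of $G$, and $\operatorname{Var}U\le e-1$.

The shift does not change the data. It increases $\mathbb ER$ by at least $\int f\,dQ/(3B)$, because a standard normal variable lies in $[0,u]$ with probability at least $u/3$ for $0\le u\le1$. Hence
$$\frac1{3B}\int f\,dQ\le\mathbb E[(U-1)(R-\hat R)]\le\sqrt{e-1}\,\big(\mathbb E(\hat R-R)^2\big)^{1/2}.$$
Finally, $3\sqrt{e-1}<4$. $\square$

**Proof of Theorem 2.** We take $\Phi$ to be the identity. Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

Let $A(x,a,b)$ be a gap with $b\le\Lambda$. Put
$$f(s)=\varphi(|s-x|/b)-\varphi(2|s-x|/a),\qquad G=(G_a+G_b)/\sqrt2 .$$
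If $a=0$, omit the second term of $f$ and take $G=G_b$. The function $f$ takes values in $[0,1]$, equals $1$ on the gap, and vanishes on $V$. By Lemma 4, its RKHS norm is at most $C$, whatever the ratio $b/a$. The loss field $\mathbf 1\{G>0\}$ has range at most $b$. So Lemma 5 gives $\mathcal E(H,\Lambda)\ge c\,Q(A(x,a,b))$.

Now let $\Lambda<\infty$. Let $\chi$ be the convolution of $\mathbf 1\{D\le\Lambda/2\}$ with a standard mollifier of radius $\Lambda/4$. Then $\chi=1$ on $V$, and $\chi=0$ where $D>\Lambda$. By maximality of $V_\Lambda$, the support of $\chi$ is covered by $|V_\Lambda|$ balls of radius $2\Lambda$. Lemma 4 gives $\|\chi\|_{\mathcal H_\Lambda}^2\le C|V_\Lambda|$.

Apply Lemma 5 with $f=1-\chi$ and $G=(\xi_0+G_\Lambda)/\sqrt2$, where $\xi_0$ is an independent standard normal variable. Every estimator has mean squared error at least $c\,q_\Lambda^2/|V_\Lambda|$. Given $\xi_0$, the loss field satisfies Assumptions 1–3, and a supremum is at least an average. Thus
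$$\mathcal E(H,\Lambda)\ge c\,q_\Lambda/\sqrt{|V_\Lambda|}\ge c\,q_\Lambda/|V_\Lambda|.\qquad\square$$

### B.4 Proofs for the Examples

**Proof of Proposition 1.** Suppose that the test site $2^ju$ lies in a gap centered at $x$. If $2^j\le|x|/4$ or $2^j\ge4|x|$, then $|-2^ju-x|/|2^ju-x|\in[3/5,5/3]$. The validation site $-2^ju$ would then lie in the enlarged annulus. So $|x|/4<2^j<4|x|$, which allows at most four values of $j$. Hence $g_\infty\le4/n$.

Every test site ranks the validation sites in the order $j=1,2,\dots,2n$. So the weight measure $w$ of any nearest neighbor estimator gives mass at least $1/2$ to the sites with $j\le n$. For $f(s)=\varphi(|s|/2^n)$, we obtain $\int f\,d(w-Q)\ge1/2$. By (9) and Lemma 4,
$$\operatorname{Var}\int G_{2^n}\,d(w-Q)\ge c.$$
The power series of $\arcsin u-u$ has nonnegative coefficients, so $\arcsin K_{2^n}-K_{2^n}$ is positive semidefinite. Therefore the loss field $\mathbf 1\{G_{2^n}>0\}$ gives mean squared error at least $c/(2\pi)$. $\square$

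**Proof of Proposition 2.** Let $V=\mathbb Z^d\cap([0,n^2]\times[0,n]^{d-1})$, and let $Q$ be uniform on $T=V+e_1/2$. By (1), $g_\infty$ is of order $1/|T|$, that is, of order $n^{-d-1}$.

(a) Fix a Schwartz function $\chi$ with values in $[0,1]$ that is positive on $[0,2]^d$ and has Fourier support in $B(0,1)$. A normalized square of the transform of a narrow, even, nonnegative bump will do. Write $s=(s_1,s')$ and set
$$f(s)=\sin^2(\pi s_1)\,\chi(s_1/n^2,\ s'/n).$$
Then $f=0$ on $V$, $\int f\,dQ\ge c$, and $\|f\|_2^2\le Cn^{d+1}$.

The support of $\hat f$ lies in the ellipsoid $\{n^4\omega_1^2+n^2|\omega'|^2\le1\}$ and its translates by $\pm2\pi e_1$. These lie in the rotation-invariant set
$$\Omega=\{|\omega|\le1/n\}\cup\{\,\big||\omega|-2\pi\big|\le2/n^2\},$$
whose volume is at most $Cn^{-2}$.

Let $G$ have the uniform probability measure on $\Omega$ as its spectral measure. The squared RKHS norm of $f$ is a constant times $|\Omega|\,\|f\|_2^2\le Cn^{d-1}$. Lemma 5 gives
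$$\mathcal E(2,\infty)\ge c\,n^{-(d-1)/2}\ge c\,g_\infty^{(d-1)/(2d+2)}.$$
The exponent equals $\theta$ for $d\in\{2,3\}$.

(b) Let $G$ have covariance $e^{-\lambda^2|x|^2}$. By the series for $\arcsin$, the covariance of $\mathbf 1\{G>0\}$ is a Gaussian mixture. As $\lambda\to\infty$, its values on $V\cup T$ converge in total variation to independent fair coins. Estimators may be clipped to $[0,1]$, so the minimax mean squared error is at least $1/(4|T|)\ge c\,g_\infty$.

(c) Given $\epsilon\in(0,1)$, use Theorem 1 to choose $n$ with $\mathcal E(H,\infty)\le\epsilon$. Replace $Q$ by $(1-\epsilon)Q+\epsilon\delta_t$ for some $t\in T$. The risk changes by at most $\epsilon$, and now $g_\infty\ge\epsilon$. So the new design has $\mathcal E(H,\infty)\le2\epsilon\le2g_\infty$. By Theorem 2, its gap mass tends to zero with $\epsilon$. $\square$

### B.5 Proof of the Criterion for Cross-Validation

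For a probability measure $\pi$ on pairs, put $U(\pi)=\int(Y(t)-Y(s))^2d\pi$. We have
$$(Y(t)-h(t))^2=\sum_n\alpha_n(t)(Y(t)-Y(S_n))^2-\sum_n\alpha_n(t)(Y(S_n)-h(t))^2 .$$
The last sum is observed. So estimating the map error is equivalent to estimating $U(\pi_h)$.

**Lemma 6.** As $\Gamma(\pi)\to0$, we have $\operatorname{Var}U(\pi)\to0$ uniformly over the fields of Section 6.

*Proof.* Let $\kappa(p,p')$ be the covariance of the increments of $Y$ over the pairs $p$ and $p'$. The increments are centered Gaussian variables and $|\kappa|\le4$, so
$$\operatorname{Var}U(\pi)=2\iint\kappa^2\,d\pi\,d\pi\le8\iint|\kappa|\,d\pi\,d\pi .$$
By (3), $\kappa=\int\kappa_\lambda\,d\sigma(\lambda)$, where $\kappa_\lambda$ corresponds to the covariance $J(\lambda|x|)$ and $\kappa_0=0$.

Fix $\epsilon>0$, and choose $A$ with $|J|\le\epsilon$ on $[A,\infty)$. Fix $\lambda>0$ and a pair $p$. Under the covariance $J(\lambda|x|)$, an increment over distance $l$ has variance at most $\min\{4,\lambda^2l^2\}$. So $|\kappa_\lambda(p,p')|\le2\epsilon$ if $p'$ has length at most $\epsilon/\lambda$. Also $|\kappa_\lambda(p,p')|\le4\epsilon$ if no endpoint of $p'$ is within $A/\lambda$ of an endpoint of $p$.

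Covering by balls of radius $\epsilon/\lambda$ shows that the other pairs $p'$ have mass at most $C(1+A/\epsilon)^d\,\Gamma(\pi)$. Hence $\operatorname{Var}U(\pi)\le32\epsilon+C_\epsilon\Gamma(\pi)$. $\square$

**Lemma 7.** If $\nu(a,b)\ge1$, there is a probability measure on training pairs with lengths in $[a,b]$ whose congestion is at most $C/\nu(a,b)$.

*Proof.* Repeatedly select a shortest pair $p_i$ of remaining sites with length $l_i\in[a,b]$, and delete all remaining sites within $2l_i$ of its endpoints. Suppose this stops after $k$ rounds.

No ball of radius $r$ is touched by two selected pairs longer than $r$, because selecting the first would have deleted an endpoint of the second. So the uniform measure on $p_1,\dots,p_k$ has congestion at most $1/k$.

By minimality of $l_i$, two sites deleted in round $i$ are at distance less than $a$ or at least $l_i$. Take a maximal subset of these sites with pairwise distances at least $l_i$. It has at most $C$ points, by a volume bound. Every site deleted in that round is within $a$ of one of them. Every pair with length in $[a,b]$ eventually loses an endpoint, so $\nu(a,b)\le Ck$. $\square$

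**Proof of Theorem 3.** *Sufficiency.* Fix an integer $k$ and $\eta>1$. Order the pairs by length and split $\pi_h$ into $k$ parts of mass $1/k$, dividing atoms if necessary. Part $i$ has lengths in $[a_i,b_i]$, where $b_i\le a_{i+1}$.

Since $m(a_i,b_i)\ge1/k$, condition (2) gives $\min_i\nu(a_i/\eta,\eta b_i)\to\infty$. Let $\pi'$ be the average of the $k$ measures that Lemma 7 provides for these enlarged intervals. Then $\Gamma(\pi')\to0$. Our estimator is $U(\pi')$, which is observed. By Lemma 6, the variances of $U(\pi')$ and $U(\pi_h)$ tend to zero uniformly.

It remains to compare the means. By (3),
$$\mathbb EU(\pi)=2\iint\big(1-J(\lambda|t-s|)\big)\,d\pi\,d\sigma(\lambda).$$
The function $u\mapsto J(e^u)$ is continuous and has limits at $\pm\infty$. So it is uniformly within $\epsilon$ of a function whose Lipschitz constant and total variation are at most $C_\epsilon$. For each $\lambda>0$, the oscillations of that function over the intervals $[\log\lambda a_i,\log\lambda b_i]$ sum to at most $C_\epsilon$. Comparing the two measures part by part gives
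$$|\mathbb EU(\pi')-\mathbb EU(\pi_h)|\le4\epsilon+2C_\epsilon(1/k+\log\eta).$$
We can make this arbitrarily small by choosing $\epsilon$, and then $k$ and $\eta$. Letting $k\to\infty$ and $\eta\downarrow1$ slowly enough along the sequence gives uniform consistency.

*Necessity.* Suppose (2) fails. Then there are $\eta>1$ and $\delta>0$ such that, along a subsequence, some $a\le b$ satisfy
$$m(a,b)\ge\delta,\qquad\nu(a/\eta,\eta b)\le1/\delta.$$
Constants may now depend on $\eta$ and $\delta$, but not on $a$, $b$, or the design.

Let $\phi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and $0$ on $[\eta,\infty)$. Define
$$k(x)=\phi(|x|/b)-\phi(\eta|x|/a),\qquad K_*=(K_a+K_b)/2 .$$
Then $k\ge0$. It equals $1$ for $a\le|x|\le b$, and it vanishes unless $a/\eta<|x|<\eta b$.

Lemma 4 gives $|\hat k|\le C\hat K_*$. So, for a small fixed $\epsilon>0$, both $K_*$ and $K_*+\epsilon k$ are isotropic covariances with unit variance. The means of $U(\pi_h)$ under the two centered Gaussian laws differ by at least $2\epsilon\delta$. By Lemma 6, a consistent estimator would therefore distinguish these laws with error probability tending to zero. We show that no test can do so.

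Let $\Sigma$ and $\Delta$ be the matrices of $K_*$ and $k$ on $V$. The matrix $\Sigma$ is invertible because $\hat K_*>0$. Let $\mathcal H$ be the RKHS of $K_*$. The kernel matrix of $\mathcal H\otimes\mathcal H$ on $V\times V$ is $\Sigma\otimes\Sigma$. So the Frobenius norm $\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F$ is the least norm of an element of $\mathcal H\otimes\mathcal H$ that agrees with $\Delta$ on $V\times V$.

Take the at most $1/\delta$ balls in the definition of $\nu(a/\eta,\eta b)$. By mollification at scale $a$, construct a function $\chi$ that equals $1$ on them and is supported within $2a$ of their centers. The function
$$F(s,t)=k(s-t)\big(\chi(s)+\chi(t)-\chi(s)\chi(t)\big)$$
agrees with $\Delta$ on $V\times V$. Indeed, every training pair with $k(s-t)\ne0$ has an endpoint where $\chi=1$.

Expand $F$ into six terms. The term $\phi(|s-t|/b)\chi(s)$ has norm at most $C$ in $\mathcal H_a\otimes\mathcal H_b$. To see this, rescale $s$ by $a$ and $t$ by $b$. Since $a\le b$, the derivatives and the volume of the support are then bounded, and Lemma 4 applies. Its transpose is bounded in $\mathcal H_b\otimes\mathcal H_a$. The other four terms are bounded in $\mathcal H_a\otimes\mathcal H_a$ by the same argument. Therefore
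$$\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F\le C.$$

Let $x_i$ be the eigenvalues of this matrix. For small $\epsilon$, the Kullback–Leibler divergence between the two laws of the data is
$$\tfrac12\sum_i\big(\epsilon x_i-\log(1+\epsilon x_i)\big)\le\tfrac12\epsilon^2\sum_ix_i^2\le C\epsilon^2 .$$
Choose $\epsilon$, independently of the design, so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$ along the whole subsequence. No test distinguishes the two laws with vanishing error. $\square$
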